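# How Many Filter States Does Signal-Injection Demodulation Need? Exact Accuracy Exponents for Time-Invariant and Time-Varying Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Vukosavić, Ortega, Stanković and Zhang compared two ways of extracting rotor position from a sinusoidal injection of period $\varepsilon$. A first-order linear time-invariant (LTI) low-pass filter gives an error $\mathcal O(\varepsilon^{1/2})$, and a first-order time-varying filter gives $\mathcal O(\varepsilon)$. We determine what these exponents become with $n$ states, for a smooth amplitude on a sinusoidal carrier and a noise gain bounded independently of $\varepsilon$. For a sinusoidal mixer followed by a stable LTI filter, the best exponent is $1/2$ if $n=1$, and exactly $\frac{3}{n+1}\lfloor (n+1)^2/8\rfloor\approx 3n/8$ if $n\ge2$. A periodic linear filter attains the exponent $n$. No estimator whose $n$ states depend continuously on its input does better, even if it is nonlinear. When the states of the high-pass stage are also counted, a periodic filter attains $n-1$, whereas two LTI filters of bounded gain around a mixer cannot exceed $2(n+1)/5$.

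## Nomenclature

| Symbol | Meaning |
|---|---|
| $i,\ v,\ \lambda$ | Stator current, voltage and flux in the stationary frame |
| $\theta,\ R_s,\ \Phi$ | Rotor angle, stator resistance, magnet flux |
| $L_0,\ L_1$ | $(L_d+L_q)/2$ and $(L_d-L_q)/2\neq0$ |
| $V_h,\ \omega_h,\ \varepsilon$ | Injection amplitude, frequency and period $2\pi/\omega_h\le1$ |
| $p,\ s,\ \mathrm j$ | Time derivative, Laplace variable, imaginary unit |
| $\operatorname{ord}_zF$ | Multiplicity of $z$ as a root of $F$ |
| $\lesssim,\ \asymp$ | Inequality and equality up to factors independent of $\varepsilon$ |

## 1 Introduction

At low speed, the position of an interior permanent magnet synchronous motor (IPMSM) is usually read from the current ripple caused by a high-frequency voltage. The amplitude of this ripple is called the virtual output [2, 3]. It is recovered by a high-pass filter, a multiplication by the carrier, and a low-pass filter.

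Yi et al. [1] bounded the error of this scheme by $\mathcal O(\varepsilon^{1/2})$ for a first-order LTI low-pass filter. Building on [4], they obtained $\mathcal O(\varepsilon)$ with a one-state gradient estimator, which they interpreted as a time-varying low-pass filter. Both results are upper bounds for particular designs. They leave open whether the gap comes from tuning or from time invariance, and whether it persists at higher order.

Higher accuracy is available if memory is not counted. Surroop et al. [5, 6] reach $\mathcal O(\varepsilon^k)$ for every $k$ with iterated moving averages, which are infinite-dimensional systems. Finite-dimensional lock-in and time-varying demodulators have been compared experimentally in [7]. We know of no lower bound relating the order of accuracy to the number of states.

This paper makes three contributions. All concern smooth amplitudes, a sinusoidal carrier and bounded gains.

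- We find the exact exponent for a mixer followed by an LTI filter of any order $n$. It grows like $3n/8$, and is attained with a cut-off frequency that for large $n$ is roughly $\omega_h^{3/4}$.
- We show that, for sufficiently large noise gain $M$, the least error of any estimator with $n$ continuous states is of order $(\varepsilon/M)^n$. A lock-in with a periodic read-out attains it.
- We show that a gap proportional to $n$ remains when the high-pass filter is designed jointly and its states are counted.

The LTI problem is related to Zolotarev's band-separation problem [8] and to maximally flat filter design [9]. Here, however, the filter must be stable and must approximate $1$ in phase as well as in modulus. The use of the Borsuk–Ulam theorem in Section 4 is borrowed from the theory of nonlinear widths [10], and the matching estimator is a weighted local polynomial fit [11].

Section 2 states the problem. Sections 3 and 4 treat LTI and general estimators, Section 5 adds the high-pass stage, and Section 6 concludes.

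## 2 Model and Problem Formulation

The unsaturated IPMSM with injection on the $\alpha$-axis obeys [1]

$$\dot\lambda=v^C+\mathrm{col}(V_h\sin\omega_ht,0)-R_si,\qquad \lambda=L(\theta)i+\Phi\,\mathrm{col}(\cos\theta,\sin\theta),$$

where $v^C$ is the control voltage and $L(\theta)$ is the inductance matrix. The virtual output is $y_v=L^{-1}(\theta)\,\mathrm{col}(1,0)$. As a complex number,

$$y_v=c_0-c_1e^{2\mathrm j\theta},\qquad c_0=\frac{L_0}{L_dL_q},\quad c_1=\frac{L_1}{L_dL_q}.$$

Put $\xi=\lambda+\mathrm{col}(V_h\omega_h^{-1}\cos\omega_ht,0)$, so that $\dot\xi=v^C-R_si$. Then

$$-\frac{\omega_h}{V_h}\,i=\omega_ha+y_v\cos\omega_ht,\qquad a:=-\frac{L^{-1}(\theta)}{V_h}\big(\xi-\Phi\,\mathrm{col}(\cos\theta,\sin\theta)\big).\tag{1}$$

The high-pass filter suppresses $\omega_ha$. On each axis, and up to a shift of the time origin, it leaves

$$u(t)=y(t)\cos\omega_ht+\nu(t),\qquad t\ge0,\tag{2}$$

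where the bounded signal $\nu$ collects noise and filtering residuals. The two exponents of [1] arise in the processing of (2).

Let $\mathcal Y$ be the set of smooth $y:\mathbb R\to\mathbb R$ with $|y^{(l)}|\le1$ for all $l\ge0$. We bound every derivative so that the lower bounds cannot be blamed on a lack of smoothness. Each upper bound below uses only finitely many derivatives.

**Problem Formulation.** A causal estimator $u\mapsto\hat y$, started from a fixed state, is *$(\delta,M)$-accurate* if there is a time $T$ such that

$$|\hat y(t)-y(t)|\le\delta+M\sup|\nu|\qquad\text{for all } t\ge T,\ y\in\mathcal Y\text{ and bounded }\nu.$$

The estimator and $T$ may depend on $\varepsilon$ in any way. Given the noise gain $M$ and the number of states $n$, find the least possible $\delta$ as $\varepsilon\to0$.

Our linear filters start from zero and are exponentially stable. Their transients decay uniformly over $\mathcal Y$, so we compute with steady-state responses.

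## 3 Exact Accuracy of Conventional Demodulators

### 3.1 Main Result

A *conventional demodulator of order $n$* is

$$\hat y=H(p)\big[2\cos(\omega_ht+\phi)\,u\big],$$

where $H$ is real, rational, proper, stable and of degree at most $n$. Define

$$e_n:=\max_{0\le q\le n}\frac{(n+1-q)\lfloor 3q/2\rfloor}{n+1}.\tag{3}$$

An odd value $q=2m+1$ beats both of its neighbours only if $k=n-2m$ satisfies $k>3m$ and $2k<3m+3$. This forces $n=1$. For $n\ge2$ the maximum is therefore attained at $q=2\lfloor(n+2)/4\rfloor$, and

$$e_1=\frac12,\qquad e_n=\frac3{n+1}\Big\lfloor\frac{(n+1)^2}8\Big\rfloor\quad(n\ge2).$$

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $e_n$ | 1/2 | 1 | 3/2 | 9/5 | 2 | 18/7 | 3 | 10/3 |

**Proposition 1.** Let $n\ge1$.

(a) There is a constant $C_n$ such that, for every $\varepsilon$, some conventional demodulator of order $n$ is $(C_n\varepsilon^{e_n},C_n)$-accurate.

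(b) For every $M$ there are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every $(\delta,M)$-accurate conventional demodulator of order $n$ has $\delta\ge c\,\varepsilon^{e_n}$.

The filter must be close to $1$ near zero frequency and close to $0$ near $\pm2\omega_h$. The proof of (b) magnifies the place where it passes from one value to the other, and counts the roots needed there. The counts come from the following lemma.

### 3.2 Flatness of Stable Filters

We use two classical results [12].

- By the Gauss–Lucas theorem, if all roots of a polynomial lie in an open half-plane whose boundary contains $0$, then so do the roots of its nonzero derivatives. Hence *none of its coefficients vanishes*.
- By the Hermite–Biehler theorem, if real polynomials $U,V$ have real, simple, strictly interlacing roots, then all roots of $U+\mathrm jV$ lie strictly on one side of the real axis. Moreover, if $D_e(s^2)+sD_o(s^2)$ is real and Hurwitz, then $D_e$ and $D_o$ have negative, simple, strictly interlacing roots, the largest belonging to $D_e$.

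**Lemma 1.** Let $N$, $P$ and $D=N+P$ be nonzero complex polynomials, with $N/D$ bounded in the open right half-plane.

(i) $\operatorname{ord}_0P\le\deg N+1$ and $\operatorname{ord}_0N\le\deg P+1$.

(ii) If the polynomials are real, then $\operatorname{ord}_0P+2\operatorname{ord}_{\mathrm j}N\le\deg D+2$.

*Proof.* A common factor adds its degree to each right-hand side, and at most that to each left-hand side. We may thus assume that $N$ and $D$ are coprime. Then $D$ is Hurwitz and $\deg N\le d:=\deg D$. Put $k=\operatorname{ord}_0P\le d$.

(i) If $k\ge1$, the coefficients of $s^{k-1}$ in $N$ and $D$ agree, and the latter is nonzero. Hence $k-1\le\deg N$. The second inequality follows by exchanging $N$ and $P$.

(ii) We may assume $m:=\operatorname{ord}_{\mathrm j}N\ge1$. Put $r=d-2m$ and $l=\lfloor r/2\rfloor$, and suppose that $k\ge r+3$. Since $N/(1+s^2)^m$ is a polynomial of degree at most $r$, the Taylor coefficients of orders $r+1$ and $r+2$ of $D/(1+s^2)^m$ vanish. Define

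$$F(z)=\begin{cases}D_e(z)+\mathrm jzD_o(z),& d\text{ even},\\ D_e(z)+\mathrm jD_o(z),& d\text{ odd}.\end{cases}$$

This polynomial has degree $m+l$, and its roots lie strictly on one side of the real axis. The two vanishing coefficients are the real and imaginary parts of

$$\operatorname*{Res}_{z=0}\frac{F(z)}{z^{l+2}(1+z)^m}.$$

The substitution $z=w/(1-w)$ shows that this residue is the coefficient of $w^{l+1}$ in

$$(1-w)^{m+l}F\Big(\frac w{1-w}\Big).$$

The last polynomial has degree $m+l\ge l+1$, because $F(-1)\ne0$. Its roots also lie strictly on one side of the real axis. None of its coefficients vanishes, which is a contradiction. ∎

### 3.3 Proof of Proposition 1

Rescale time so that the carrier is $\cos(t/2)$, and put $\eta=1/(2\omega_h)\asymp\varepsilon$. Then $|y^{(l)}|\le\eta^l$.

**Part (a).** Take $\phi=0$. Let $q$ be the maximizer in (3) given above, with $q=1$ if $n=1$. Put

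$$m=\lfloor q/2\rfloor,\qquad k=n+1-q\ge m,\qquad \rho=\eta^{(k-m)/(n+1)}\in[\eta,1].$$

With $\sigma=s/\rho$, define

$$H(s)=\frac{(1+s^2)^mB(\sigma)}{(1+\sigma)^n},\tag{4}$$

where $B$ is the Taylor polynomial of degree $k-1$ of $(1+\sigma)^n(1+\rho^2\sigma^2)^{-m}$. Its coefficients are bounded uniformly in $\rho\le1$.

For $0\le l\le n$, the filter $\sigma^l/(1+\sigma)^n$ has $L^\infty$ gain at most $2^n$. Since $2m+k-1\le n$, the gain of $H$ is bounded. Moreover, $1-H$ is $\sigma^k$ times a filter of bounded gain, so

$$|H[y]-y|\lesssim(\eta/\rho)^k.$$

The noise-free mixer output is $y+y\cos t$, and it remains to bound $H[ye^{\mathrm jt}]$. We have

$$(1+p^2)^m[ye^{\mathrm jt}]=we^{\mathrm jt},\qquad w=(p^2+2\mathrm jp)^m[y],\qquad |w^{(l)}|\lesssim\eta^{m+l}.$$

A Bézout identity $1=s^qA_1(s)+(s-\mathrm j)^qA_2(s)$ gives $we^{\mathrm jt}=p^q[v_1]+v_2$, with $|v_1|\lesssim\eta^m$ and $|v_2|\lesssim\eta^{m+q}$. The filter $s^qB(\sigma)/(1+\sigma)^n$ has gain $\mathcal O(\rho^q)$, because $q+k-1=n$. Hence

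$$|H[ye^{\mathrm jt}]|\lesssim\rho^q\eta^m.$$

By the choice of $\rho$, both error bounds equal $\eta^{e_n}$.

**Part (b).** If the claim fails, there is a sequence of demodulators with $\eta\to0$ and $\delta/\eta^{e_n}\to0$. We show that $\delta\gtrsim\eta^{e_n}$ along a subsequence. The implied constants may depend on the subsequence.

*Step 1: frequency conditions.* Apply the accuracy bound to the real and imaginary parts of $y=e^{\mathrm jxt}$, $|x|\le\eta$. The steady-state error is $e^{\mathrm jxt}$ times a periodic function, whose Fourier coefficients must be $\mathcal O(\delta)$. After replacing $H$ by $H\cos\phi$, this gives

$$|1-H(\mathrm jx)|+|H(\mathrm j+\mathrm jx)|\lesssim\delta\qquad(|x|\le\eta).$$

Large sinusoidal noise similarly gives $|H|\lesssim1$ on the imaginary axis, and hence in the right half-plane.

Write $H=N/D$ with $D$ Hurwitz of degree at most $n$, and put $P=D-N$. For a polynomial $F$ let

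$$\|F\|_{c,\rho}=\max_{|x|\le\rho}|F(\mathrm jc+\mathrm jx)|,\qquad\|F\|=\|F\|_{0,1}.$$

Then

$$\|P\|_{0,\eta}\lesssim\delta\|D\|_{0,\eta},\qquad\|N\|_{1,\eta}\lesssim\delta\|D\|_{1,\eta}.\tag{5}$$

For polynomials of bounded degree, equivalence of norms gives $\|F\|_{c,1}\asymp\|F\|$ for $c\in[0,1]$, and

$$\|F\|_{c,\rho}\asymp\max_l|F^{(l)}(\mathrm jc)|\rho^l.\tag{6}$$

Pass to a subsequence on which the degrees are constant and all roots converge on the Riemann sphere. For fixed $c\in\{0,1\}$, (6) has two consequences.

**(F1)** If at most $b$ roots of $F$ tend to $\mathrm jc$, then $\|F\|_{c,r}\gtrsim r^b\|F\|$ for $r\le1$. Indeed, every limit of $F/\|F\|$ has a nonzero derivative of order at most $b$ at $\mathrm jc$.

**(F2)** If $F(\mathrm jc+\rho s)/\kappa$ tends to a polynomial whose coefficient of $s^l$ is nonzero, then $\|F\|_{c,r}\gtrsim\kappa(r/\rho)^l$ for all $r>0$.

*Step 2: the transition point.* Move $(c,\rho)$ along the polygonal path

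$$(0,\eta)\to(0,1)\to(1,1)\to(1,\eta).$$

By (5), $\|N\|_{c,\rho}-\|P\|_{c,\rho}$ is positive at the start and negative at the end. At a point where it vanishes, the boundedness of $H$ gives

$$\|N\|_{c,\rho}\asymp\|P\|_{c,\rho}\asymp\|D\|_{c,\rho}=:\kappa.$$

Along a subsequence, either $\rho\to0$ with $c$ fixed in $\{0,1\}$, or $\rho$ is bounded below. In the latter case we may replace $(c,\rho)$ by $(0,1)$.

Along a further subsequence, $N,P,D$, evaluated at $\mathrm jc+\rho s$ and divided by $\kappa$, converge to nonzero polynomials $N^*,P^*,D^*$. These satisfy the hypotheses of Lemma 1.

*Step 3: the three cases.*

*Case 1: $c=0$ and $\rho\to0$.* Put $l=\deg N^*$ and $q=n-l$. Lemma 1(i) gives $\operatorname{ord}_0P^*\le l+1$. By (F2), (5) and $\|D\|_{0,\eta}\le\kappa$,

$$\delta\gtrsim(\eta/\rho)^{n+1-q}.\tag{7}$$

Next, (F2) gives $\|N\|\gtrsim\kappa\rho^{-l}$, and (F1) gives $\|D\|\lesssim\kappa\rho^{-n}$. At least $l$ roots of $N$ tend to $0$. As $N$ is real, at most $\lfloor q/2\rfloor$ of its roots tend to $\mathrm j$. By (F1) and (5),

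$$\delta\gtrsim\rho^q\eta^{\lfloor q/2\rfloor}.\tag{8}$$

Eliminating $\rho$ gives $\delta^{n+1}\gtrsim\eta^{(n+1-q)\lfloor3q/2\rfloor}$. Thus $\delta\gtrsim\eta^{e_n}$.

*Case 2: $(c,\rho)=(0,1)$.* The limits are real. Put $k=\operatorname{ord}_0P^*$ and $m=\operatorname{ord}_{\mathrm j}N^*$. By (F1) and (5), $\delta\gtrsim\eta^{\min(k,m)}$. Lemma 1(ii) and $\deg N^*\le n$ give

$$k+2m\le n+2,\qquad 2m\le n.\tag{9}$$

*Case 3: $c=1$ and $\rho\to0$.* Put $m=\operatorname{ord}_0N^*$, $l=\deg P^*$ and $k=n-2l$. At least $m$ roots of $N$ tend to each of $\pm\mathrm j$, and Lemma 1(i) gives $m\le l+1$. So (9) holds again.

At least $l$ roots of $P$ tend to each of $\pm\mathrm j$. Hence $k\ge0$, and at most $k$ roots of $P$ tend to $0$. At most $n/2$ roots of $D$ tend to $\mathrm j$, so $\|D\|\lesssim\kappa\rho^{-n/2}$, whereas $\|P\|\gtrsim\kappa\rho^{-l}$. The two inequalities in (5) now give

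$$\delta\gtrsim(\eta/\rho)^m,\qquad\delta\gtrsim\rho^{k/2}\eta^k.\tag{10}$$

Suppose that $m>k$, so that $l\ge k$. Replace $m$ by $l+1$ in (10) and eliminate $\rho$. This gives $\delta^{n+2}\gtrsim\eta^{3k(l+1)}$, which suffices because

$$\frac{3k(l+1)}{n+2}\le\frac{3l(k+1)}{n+1}\le e_n.$$

The last inequality is (3) with $q=2l$. If instead $m\le k$, then (10) gives $\delta\gtrsim\eta^{\min(k,m)}$, as in Case 2.

*Step 4: comparison with $e_n$.* In the remaining situations, $\delta\gtrsim\eta^\mu$ with $\mu=\min(k,m)$. By (9), $3\mu\le n+2$ and $2\mu\le n$.

- If $3\mu\le n+1$, the choice $q=2\mu$ in (3) gives $e_n\ge\mu$.
- If $3\mu=n+2$ and $\mu\ge3$, the choice $q=2\mu-2$ gives $e_n\ge3(\mu^2-1)/(3\mu-1)\ge\mu$.

Only $n=4$, $k=m=2$ is left.

In Case 2 this is impossible. Indeed, $N^*$ would be a constant multiple of $(1+s^2)^2$. In lowest terms, $N^*/D^*=1+\mathcal O(s^2)$ would have an even numerator, so its Hurwitz denominator would have no linear term. That denominator would be constant, and boundedness would force $N^*/D^*\equiv1$. This contradicts $P^*\neq0$.

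In Case 3, the four roots of $N$ are $\pm\mathrm j+o(\rho)$, so $N'(0)/N(0)=o(\rho)$. Since $\deg D^*\ge\deg N^*=2$, all four roots of $D$ tend to $\pm\mathrm j$. Hence $\|D\|_{0,\eta}\asymp|D(0)|$, and $N(0)/D(0)\to1$ by (5).

Because $\deg P^*=1$, the function $P^*/D^*$ is nonconstant, so it has a pole in the open left half-plane. Some root of $D$ therefore lies at distance $\gtrsim\rho$ from the imaginary axis. Summing over the roots $z$ of $D$,

$$\frac{D'(0)}{D(0)}=\sum_z\frac{-\operatorname{Re}z}{|z|^2}\gtrsim\rho.$$

Thus $|P'(0)|\gtrsim\rho|D(0)|$, and (5)–(6) give $\delta\gtrsim\rho\eta$. Together with $\delta\gtrsim(\eta/\rho)^2$, this yields $\delta\gtrsim\eta^{4/3}\ge\eta^{e_4}$. ∎

**R1** For $n=2$, the filter (4) is the familiar notch $(s^2+4\omega_h^2)/(s+2\omega_h)^2$ in the original time scale. One extra LTI state thus matches the order of the gradient estimator of [1].

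**R2** For $n\ge2$, the poles of (4) are at $-(2\omega_h)^{3m/(n+1)}$, and this exponent tends to $3/4$. For example, the error $\mathcal O(\varepsilon^{3/2})$ is attained by

$$H(s)=\frac{\big(1+s^2/(4\omega_h^2)\big)(1+3s/\omega_c)}{(1+s/\omega_c)^3},\qquad\omega_c=(2\omega_h)^{3/4}.$$

### 3.4 Consequence for the Position Error

The angle estimate $\hat\theta=\frac12\arg\big((c_0-\hat y_v)/c_1\big)$ ignores radial errors, so it might be more accurate than $\hat y_v$. In the worst case it gains at most a logarithm.

**Corollary 1.** Feed $y_v\cos\omega_ht$, on both axes, to one conventional demodulator of order $n$ and $L^\infty$ gain at most $M$. Suppose that, for some $T$, the angle error modulo $\pi$ is at most $\delta\le1/2$ for all $t\ge T$ and all motions with $|\theta^{(l)}|\le1$, $l\ge1$. Then, for small $\varepsilon$,

$$\delta\log(1/\delta)\gtrsim\varepsilon^{e_n}.$$

The filter (4) achieves $\delta=\mathcal O(\varepsilon^{e_n})$.

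*Proof.* The upper bound follows from the proof of part (a), which uses finitely many derivatives.

For the lower bound, fix $t\ge T$, and let $\mathcal E[f]$ be the output at time $t$ for the amplitude $f$. Put $b=c_0(1-\mathcal E[1])/c_1$. The hypothesis gives

$$\Big|\operatorname{Im}\Big(e^{-2\mathrm j\theta(t)}\big(\mathcal E[e^{2\mathrm j\theta}]+b\big)\Big)\Big|\lesssim\delta.$$

The choice $\theta\equiv\pi/4$ shows that $|b|\lesssim\delta$. Now take $2\theta=\alpha y$, with $y\in\mathcal Y$ and $|\alpha|\le1$. Then

$$f(\alpha):=\mathcal E\big[\sin\big(\alpha(y-y(t))\big)\big]=\mathcal O(\delta).$$

Since $|f^{(l)}|\le2^lM$, a Taylor polynomial of degree $\mathcal O(\log(1/\delta))$ approximates $f$ within $\delta$ on $[-1,1]$. Bernstein's inequality $|Q'(0)|\le\deg Q\cdot\max_{[-1,1]}|Q|$ [13] gives

$$\big|\mathcal E[y]-y(t)\mathcal E[1]\big|=|f'(0)|\lesssim\delta\log(1/\delta).$$

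The demodulator is therefore $(\mathcal O(\delta\log(1/\delta)),M)$-accurate, and Proposition 1(b) applies. ∎

## 4 Exact Accuracy of General Estimators

An estimator has *$n$ continuous states* if, for each $t_0$, there is a vector $x(t_0)\in\mathbb R^n$ with two properties:

- it depends continuously, in the supremum norm, on the input over $[0,t_0)$;
- together with the input over $[t_0,t]$, it determines $\hat y(t)$ for $t\ge t_0$.

This covers well-posed nonlinear time-varying differential equations, with direct feedthrough and with continuous reset maps applied at prescribed times.

Our design keeps the mixer and a chain of first-order lags. Only the read-out is made periodic. For $\gamma\ge1$, let

$$\begin{aligned}\dot\zeta_0&=\gamma\omega_h(u\cos\omega_ht-\zeta_0),\qquad\dot\zeta_l=\gamma\omega_h(\zeta_{l-1}-\zeta_l)\quad(1\le l<n),\\ \hat y&=[1\ 0\ \cdots\ 0]\,W^{-1}(\omega_ht)\,\zeta.\end{aligned}\tag{11}$$

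Here $\psi(\sigma)=\mathrm{col}(\sigma^l/l!)_{0\le l<n}$, and the periodic matrix

$$W(\tau)=\int_0^\infty e^{-\sigma}\cos^2(\tau-\sigma/\gamma)\,\psi(\sigma)\psi^\top(\sigma)\,d\sigma$$

can be computed off-line.

**Proposition 2.** For each $n\ge1$ there are constants $c_n'>0$ and $C_n',M_n\ge1$ with the following properties.

(a) For $M\ge M_n$, the estimator (11) with $\gamma=M/M_n$ is $(C_n'(\varepsilon/M)^n,M)$-accurate.

(b) For $M\ge1$, every $(\delta,M)$-accurate estimator with $n$ continuous states has $\delta\ge c_n'(\varepsilon/M)^n$.

The reason for (b) is that, near a zero of the carrier, a small disturbance can erase the measurement. The estimator must then extrapolate from $n$ stored numbers.

*Proof.* (a) Fix $t$ and put

$$\tau=\omega_ht,\qquad g=1/\gamma,\qquad w(\sigma)=\cos(\tau-g\sigma),\qquad b=(\cos^2\tau+g^2\sin^2\tau)^{1/2}\ge g.$$

Then

$$\frac{w(\sigma)}b=\alpha_1\cos g\sigma+\alpha_2\frac{\sin g\sigma}g,\qquad\alpha_1^2+\alpha_2^2=1.$$

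Read the last quotient as $\sigma$ when $g=0$. On the compact set of parameters $(\alpha_1,\alpha_2,g)$ with $g\in[0,1]$, these functions are analytic, not identically zero, and bounded by $1+\sigma$. Their weighted Gram matrices are positive definite and continuous in the parameters. Hence $|W^{-1}|\le Cb^{-2}$, with $C$ depending only on $n$.

Taylor's formula gives

$$y\big(t-\sigma/(\gamma\omega_h)\big)=\psi^\top(\sigma)\beta+R(\sigma),\qquad\beta_0=y(t),\qquad|R(\sigma)|\le\sigma^n(\gamma\omega_h)^{-n}.$$

Up to a transient,

$$\zeta(t)=W\beta+\int_0^\infty e^{-\sigma}\psi(\sigma)\Big(w^2R+w\,\nu\big(t-\sigma/(\gamma\omega_h)\big)\Big)\,d\sigma.$$

Using $|w|\le b(1+\sigma)$ and $1/b\le\gamma$, we obtain

$$|\hat y(t)-y(t)|\le M_n\big((\gamma\omega_h)^{-n}+\gamma\sup|\nu|\big)$$

for a suitable $M_n$ and all large $t$. This proves (a).

(b) Let $t_1\ge T+1$ be a zero of the carrier. Put $\Delta=1/(2M\omega_h)$ and $t_0=t_1-\Delta$. Consider the signals

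$$y(t)=\sum_{l=0}^n\beta_l\sin^l\Big(\frac{t-t_1}n\Big),\qquad\sum_{l=0}^n|\beta_l|=1.$$

Each is a combination of exponentials of frequency at most $1$, with coefficients of total modulus at most $1$. So each belongs to $\mathcal Y$.

With $\nu=0$ before $t_0$, the map $\beta\mapsto x(t_0)$ is continuous from an $n$-sphere to $\mathbb R^n$. By the Borsuk–Ulam theorem, some pair $\pm y$ produces the same state. Equivalence of norms for polynomials gives

$$A:=\max_{[t_0,t_1]}|y|\ge c\,\Delta^n,$$

with $c>0$ depending only on $n$.

On $[t_0,t_1]$, choose $\nu=\mp y\cos\omega_ht$ for the signals $\pm y$, and set $\nu=0$ elsewhere. Both inputs vanish on this interval, so the two outputs agree there. One of the two errors thus reaches $A$. Since $\sup|\nu|\le A\omega_h\Delta=A/(2M)$, accuracy requires $A\le\delta+A/2$. Hence $\delta\ge A/2$. ∎

**R3** At bounded noise gain, the order $\mathcal O(\varepsilon)$ obtained in [1] is therefore optimal among all demodulators of (2) with one continuous state. To reach the orders $1,2,3,4$, a time-varying estimator needs exactly $1,2,3,4$ states. A conventional demodulator needs exactly $2,5,7,10$.

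## 5 Counting the High-Pass Stage

A high-pass filter could compensate the lag of the low-pass filter, so it is fair to count both. Following (1), let

$$u=\omega_ha+y\cos\omega_ht+\nu,\qquad a,y\in\mathcal Y,\tag{12}$$

and require accuracy uniformly in $a$. The complete conventional scheme is

$$\hat y=H(p)\big[2\cos(\omega_ht+\phi)\,G(p)[u]\big].\tag{13}$$

**Proposition 3.** Let $n\ge2$.

(a) There is a periodic linear estimator with $n$ states that is $(C\varepsilon^{n-1},C)$-accurate for (12), with $C$ depending only on $n$.

(b) Let $G$ and $H$ in (13) be real, rational, proper and stable, with degrees $n_1+n_2=n$ and with modulus at most $M$ on the imaginary axis. Then, for small $\varepsilon$, the worst-case steady-state error satisfies $\delta\ge c(n,M)\,\varepsilon^{2(n+1)/5}$. This holds even when $a=\nu=0$.

*Proof.* (a) Put $k=n-1$. We use $k$ states to extrapolate $y$, and one state to accumulate the correction.

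Let $A$ be the $k\times k$ upper shift matrix, $E=[1\ 0\ \cdots\ 0]$ and $F=e^{2\pi A}$. The pair $(F,E)$ is observable, because $k$ samples determine a polynomial of degree less than $k$. Choose $\ell$ so that $F(I-\ell E)$ is nilpotent. By linear independence, there is a continuous function $r$ with

$$\int_0^\pi r\,\tau^l\,d\tau=0\quad(0\le l\le k),\qquad\int_0^\pi r\,\tau^l\cos\tau\,d\tau=\begin{cases}1,&l=0,\\0,&1\le l<k.\end{cases}$$

Let $\tau=\omega_ht$ modulo $2\pi$, and let primes denote derivatives in $\tau$. Set $\hat y=Ex$, where

$$\begin{aligned}x'&=Ax,& w'&=r(\tau)(u-Ex\cos\tau)&&(0\le\tau<\pi),\\ x'&=Ax+\beta e^{A\tau}\ell w,& w'&=-\beta w&&(\pi\le\tau<2\pi).\end{aligned}$$

The error $\tilde x=x-\mathrm{col}(y,y',\dots,y^{(k-1)})$, with derivatives in $\tau$, obeys the equation of $x$ up to a forcing $\mathcal O(\varepsilon^k)$. Over one period, $\omega_ha$ is a polynomial of degree $k$ in $\tau$ up to $\mathcal O(\varepsilon^k)$.

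Put $\vartheta=e^{-\beta\pi}$. Up to terms $\mathcal O(\varepsilon^k+\sup|\nu|)$, we obtain

$$w(\pi)=w(0)-E\tilde x(0),\qquad w(2\pi)=\vartheta w(\pi),\qquad\tilde x(2\pi)=F\big(\tilde x(0)+(1-\vartheta)\ell\,w(\pi)\big).$$

At $\vartheta=0$ this period map is nilpotent. It is therefore exponentially stable for some fixed large $\beta$, independent of $\varepsilon$. So $(\tilde x,w)$ is eventually $\mathcal O(\varepsilon^k+\sup|\nu|)$ at the start of each period. The same bound holds for $w(\pi)$, and hence for $\tilde x$ throughout the period.

(b) We use the scaling and the sequence argument of Section 3.3, starting from a sequence with $\eta\to0$ and $\delta/\eta^{2(n+1)/5}\to0$. Define

$$K(s)=\tfrac12\big(e^{-\mathrm j\phi}G(s+\mathrm j/2)+e^{\mathrm j\phi}G(s-\mathrm j/2)\big).$$

This function is real, stable and bounded. If $D_G$ is the denominator of $G$, we can write $K=N_K/D_K$ with $D_K(s)=D_G(s+\mathrm j/2)D_G(s-\mathrm j/2)$. Write also $H=N_H/D_H$. For $|x|\le\eta$, sinusoidal amplitudes give

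$$|1-HK(\mathrm jx)|+|H(\mathrm j+\mathrm jx)\,G(\mathrm j/2+\mathrm jx)|\lesssim\delta.$$

The first term forces $|K(\mathrm jx)|\gtrsim1$. So at least one of $|G(\mathrm j/2\pm\mathrm jx)|$ is $\gtrsim1$, and $|H(\mathrm j+\mathrm jx)|\lesssim\delta$ on at least half of $[-\eta,\eta]$.

By the Remez inequality [13], the maximum of a polynomial on an interval is at most a degree-dependent multiple of its supremum on any subset of half the measure. Hence

$$\|N_H\|_{1,\eta}\lesssim\delta\|D_H\|_{1,\eta}.\tag{14}$$

The norms $\|\cdot\|_{c,\rho}$ are multiplicative up to constants, by rescaling and compactness. Thus $N=N_HN_K$, $D=D_HD_K$ and $P=D-N$ satisfy (5), with degrees at most $n'=2n-n_2$.

Choose the transition point as in Step 2. Since $H$ and $K$ are both bounded, $\|N_H\|_{c,\rho}\asymp\|D_H\|_{c,\rho}$ there, and likewise for $K$. Each factor therefore has a nonzero bounded rescaled limit, denoted by stars.

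In Case 1, at most $n_1$ roots of $D_K$ tend to $0$, so $\deg N_K^*\le\deg D_K^*\le n_1$. Put $q=n_2-\deg N_H^*$. Then $\deg N^*\le n-q$, which gives (7). The derivation of (8) applies to $H$ alone, using (14). Hence $\delta\gtrsim\eta^{e_n}$, and $e_n\le3(n+1)/8<2(n+1)/5$.

In Cases 2 and 3, define $k$ as before with $n'$ in place of $n$, and define $m$ from $N_H^*$ instead of $N^*$. This can only decrease $m$, so $k+2m\le n'+2$. Also $2m\le n_2$. Adding these gives

$$k+4m\le2n+2.$$

By (14), the lower bounds on $\delta$ remain valid with this $m$.

- In Case 2, $\delta\gtrsim\eta^{\min(k,m)}\ge\eta^{(2n+2)/5}$.
- In Case 3 with $k\le8m$, (10) gives $\delta^5\gtrsim\eta^{k+4m}\rho^{k/2-4m}\ge\eta^{2n+2}$.
- In Case 3 with $k>8m$, we have $12m<2n+2$, and $\delta\gtrsim\eta^m$ suffices.

Each case contradicts the choice of the sequence. ∎

**R4** Proposition 2(b) also applies to (12). At bounded noise gain, the complete processing to order $\varepsilon^k$ thus needs either $k$ or $k+1$ continuous states. The scheme (13), with filters of bounded gain, needs at least $5k/2-1$.

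**R5** For $n=2$, part (a) uses only bounds on $y$, $\dot y$ and $\ddot a$. These hold in (1) whenever $i,\dot\theta,\ddot\theta,v^C,\dot v^C$ are bounded uniformly in $\varepsilon$. Under that assumption, two states per axis give the $\mathcal O(\varepsilon)$ position accuracy of [1], modulo $\pi$, without its delay lines. The exponents above $1$ are statements about the signal models (2) and (12). They apply to a motor only to the extent that its currents fit those models with a comparably small $\nu$.

## 6 Conclusion

The exponents $1/2$ and $1$ of [1] are both optimal for one-state demodulation at bounded noise gain, the first among conventional demodulators and the second among all continuous-state estimators. They begin the sequences $e_n$ and $n$. At high orders, time invariance therefore costs a factor $8/3$ in the number of low-pass states. The results are asymptotic and worst-case, and no simulations or experiments are reported.

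Three questions remain open.

- We do not know whether the constant $2/5$ in Proposition 3(b) is sharp.
- The best exponent of general estimators for (12) is located only within $[n-1,n]$.
- The effect of these estimators on the stability of a sensorless control loop has not been studied here.
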